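# Minimum Ratio Canceling with Rounding Takes $O(m^2\log(m\Delta))$ Oracle Calls for Integer Matrices, and Can Need $\Omega(m^2)$, Even for Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCormick and Shioura proved that Wallacher's minimum ratio canceling algorithm solves a rational linear program with $m$ variables in a weakly polynomial number of oracle calls. They also showed that it can run forever on networks with real data. Their method rounds to an extreme point once, at the end. We show that if this rounding, which needs no oracle, follows every cancellation, then $O(m^2\log(m\Delta))$ oracle calls lead from any feasible solution to an optimal one. Here the matrix is integral with subdeterminants at most $\Delta$ in absolute value, the costs and bounds are arbitrary reals, and an optimal extreme point is assumed to exist. For totally unimodular matrices with upper and lower bounds, this lowers the best known number of minimum ratio oracle calls from $O(m^3\log m)$ to $O(m^2\log m)$.

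The analysis also applies to the unmodified algorithm on unimodular spaces. If the finite bounds are integers of size at most $U$, and the initial solution is integral of size at most $mU$, it stops after $O(m\log U+m^2\log m)$ iterations for all real costs. Finally, we construct planar networks with $\log U=O(m\log m)$ on which both algorithms take $\Omega(m^2)$ iterations.

**Keywords:** cycle canceling, minimum ratio cycle, linear programming, circuit augmentation, strongly polynomial algorithm, minimum cost flow, minimum cost tension.

## 1 Introduction

A cycle canceling algorithm improves a feasible solution by moving as far as possible along a negative cycle, and its speed depends on which cycle it picks. Wallacher [17] proposed minimizing the ratio of cost to weight, where the weight of an arc is the reciprocal of its residual capacity.

McCormick and Shioura [9] carried this rule over to linear programs with an $n\times m$ constraint matrix. Each iteration of their algorithm MinRat multiplies the optimality gap by at most $1-1/m$. Together with a final rounding step taken from Wayne [18], this gives an optimal solution in
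$$O(m^4\langle B\rangle+m^3\langle U\rangle+m^2\langle C\rangle)$$
iterations, where $\langle B\rangle$, $\langle U\rangle$ and $\langle C\rangle$ are the largest encoding lengths of a matrix entry, a bound and a cost. For totally unimodular matrices and integral data their bound is $O(m\log(mCU))$. They also gave networks with irrational data on which MinRat never stops.

Geometric convergence has since been used to analyze other augmentation rules (De Loera, Hemmecke and Lee [4]; De Loera, Kafer and Sanità [5]). For general linear programs the resulting bounds again depend on the initial gap. Two more elaborate algorithms use a minimum ratio oracle and avoid this dependence.

- Dadush, Koh, Natura and Végh [3] combine minimum ratio steps with cost perturbation, variable fixing and the canceling of cycles in the support. They need $O(nm^2\log(m\kappa))$ oracle calls for a program in standard form, where $\kappa$ is the largest ratio of two non-zero entries of a cycle. With upper and lower bounds on all variables this becomes $O(m^3\log(m\kappa))$.
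- Dadush, Kober and Koh [2] need $O(m^2\log m)$ times the sum of the straight line complexities of the variables. This sum is at least $m$.

Strongly polynomial algorithms for general linear programming have also been announced recently, by OpenAI and then by Li, Tang and Fang (see [8]), with very large exponents. Once an optimal vertex is known, Natura [11] shows how to reach it by a short sequence of cycle steps. These results do not bound the number of iterations of the minimum ratio rule.

The first aim of this paper is to show that the two ingredients of [9] already suffice for a nearly quadratic bound, provided that they are alternated. We cancel a minimum ratio cycle, round to an extreme point, and repeat. For a rational matrix and arbitrary real costs and bounds, we prove that the number of oracle calls is
$$O\big(m^2\log(m\kappa)+mp\log(mH)\big).$$
Here $p\le 2m$ is the number of finite non-zero bounds, and $H$ is the largest entry of a simplex tableau whose rows are scaled to coprime integers. We have $\kappa\le H$, and $H\le\Delta$ for integer matrices. In the notation of [9] the bound is $O(m^2(n^2\langle B\rangle+\log m))$, so the terms in $\langle U\rangle$ and $\langle C\rangle$ disappear.

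For programs in standard form we can take $p\le n$, and we save a factor $n$ over [3] whenever $n\log H=O(m\log(m\kappa))$. With upper and lower bounds we save a factor $m$ whenever $\log H=O(\log(m\kappa))$. Both conditions hold for all integer matrices with polynomially bounded subdeterminants. The algorithm never changes the costs, never fixes a variable, and needs no estimate of $\kappa$ or $H$.

The main new step is a sharper convergence rate. We replace $1-1/m$ by $1-1/(3k)$, where $k$ counts certain *critical* bounds, and we show that each bound is critical during few halvings of the gap. The proof borrows two tools. One is the max central path of Allamigeon, Dadush, Loho, Natura and Végh [1], which is also used in [2]. The other is Goemans' lemma on geometrically decreasing sums (see Radzik [13]). Charging iterations to the scales of primal and dual variables is in the spirit of Vavasis and Ye [16].

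The sharper rate also tells us something about MinRat itself. On unimodular spaces with integral bounds and a suitable integral start, we obtain $O(m\log U+m^2\log m)$ iterations for all real costs, without any rounding.

Sections 3 and 4 specialize these results to flows and tensions, where the algorithm with rounding is strongly polynomial. They also give instances on which both algorithms need $\Omega(m^2)$ iterations. So the worst case of the algorithm with rounding on unimodular spaces is determined, as a function of $m$, up to a factor $\log m$.

Our improvement has three limits. First, it concerns oracle calls. Rounding adds up to $2n$ cancellations per iteration, found by Gaussian elimination, and we claim no improvement over [3] when these are counted too. Second, the main theorem needs a rational matrix, unlike [2, 3], whose bounds can be better when $H$ is very large. Third, we do not improve the best running times for minimum cost flow, for which faster strongly polynomial methods are known (e.g., [7, 12, 15]).

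## 2 A Minimum Ratio Canceling Algorithm with Rounding

Let $M$ be a real $n\times m$ matrix with $m\ge2$. After deleting redundant rows we may assume that it has rank $n$. Put $J=\{1,\dots,m\}$. Given $c\in\mathbf R^J$, $l\in(\mathbf R\cup\{-\infty\})^J$ and $u\in(\mathbf R\cup\{+\infty\})^J$, we consider
$$\text{(LP)}\qquad\text{Minimize } c^Tx\quad\text{subject to}\quad x\in P\equiv\{y\in\mathbf R^J\mid My=0,\ l\le y\le u\}.$$
We assume throughout that (LP) has an optimal extreme point, and we fix one such point $x^*$. The *gap* of $x\in P$ is $\gamma(x)=c^T(x-x^*)$. Logarithms are to base 2.

Let $E$ be the set of finite bound constraints, so that $|E|\le 2m$. Let $p$ be the number of these constraints whose bound is non-zero. A program in standard form takes the form (LP), with the same matrix and $p\le n$, when the origin is moved to any basic solution.

For $e\in E$, $x\in P$ and $y\in\mathbf R^J$, define the *residual* $r_x(e)$ and the *consumption* $y[e]$ by
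$$\begin{array}{lll} r_x(e)=u(j)-x(j), & y[e]=y(j) & \text{if $e$ is the upper bound of } j,\\ r_x(e)=x(j)-l(j), & y[e]=-y(j) & \text{if $e$ is the lower bound of } j.\end{array}$$
Thus $(x'-x)[e]=r_x(e)-r_{x'}(e)$. For any $y$, at most $m$ bounds have $y[e]>0$. The *weight* of $y$ w.r.t. $x$ is
$$w_x(y)=\sum\{\,y[e]/r_x(e)\mid e\in E,\ y[e]>0\,\},$$
where a positive number divided by $0$ is $+\infty$. This is the weight used in [9].

A *cycle* is a non-zero solution $d$ of $Md=0$ with minimal support. It is *negative* if $c^Td<0$, and *augmenting* if $w_x(d)<+\infty$. Its *capacity* is $\alpha=\sup\{\alpha'\mid x+\alpha'd\in P\}$, and to *cancel* $d$ is to replace $x$ by $x+\alpha d$. Since (LP) is bounded, every negative cycle has finite capacity and positive weight.

Every $y$ with $My=0$ has a *conformal realization* [14]. That is, $y$ is a sum of at most $m$ cycles, each of whose non-zero entries has the same sign as the corresponding entry of $y$. Hence $x\in P$ is optimal if and only if it has no negative augmenting cycle. For non-optimal $x$ put
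$$\rho(x)=\max\{-c^Td/w_x(d)\mid d\text{ is a negative augmenting cycle}\}>0.$$
A cycle attaining this maximum is a *minimum ratio cycle*. We assume an oracle that returns one, or reports that $x$ is optimal. The following facts are from [9].

**Lemma 2.1** *Let $x\in P$ be non-optimal.*

(i) *If $My=0$ and $w_x(y)<+\infty$, then $-c^Ty\le\rho(x)w_x(y)$.*

(ii) *Canceling a negative augmenting cycle $d$ lowers the objective by at least $-c^Td/w_x(d)$.*

(iii) $\gamma(x)/m\le\rho(x)\le\gamma(x)$.

**Proof.** Cost and weight are both additive over a conformal realization, which gives (i). If $\alpha$ is the capacity of $d$, then $\alpha d$ consumes some positive residual completely. So $\alpha w_x(d)\ge1$, which gives (ii) and the upper bound in (iii). The lower bound is (i) for $y=x^*-x$, whose weight is at most $m$. ∎

Put $F(x)=\{j\mid l(j)<x(j)<u(j)\}$. A point $x\in P$ is extreme if and only if no cycle is supported in $F(x)$. To *round* $x$, we repeatedly take any cycle $d$ supported in $F(x)$, choose its sign so that $c^Td\le0$ and its capacity is finite, and cancel it. Such a sign exists because (LP) is bounded and $P$ contains no line. Each cancellation shrinks $F(x)$, so we reach an extreme point of no greater cost.

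**Algorithm VMinRat** (vertex MinRat)

Step 0: Take a feasible solution $x$ of (LP) and round it.

Step 1: Call the oracle. If $x$ is optimal, then stop.

Step 2: Cancel the minimum ratio cycle returned by the oracle.

Step 3: Round $x$, and go to Step 1.

Leaving out the rounding gives MinRat. An extreme point has $|F(x)|\le n$, and a cycle has at most $n+1$ non-zero entries, one of which reaches a bound in Step 2. So Step 3 makes at most $2n$ cancellations. By Lemma 2.1, every iteration of VMinRat still multiplies the gap by at most $1-1/m$.

To improve on this rate we need three more notions. The *circuit imbalance* $\kappa\ge1$ is the maximum of $|d(i)/d(j)|$ over all cycles $d$ and all $i,j\in\mathrm{supp}(d)$. Next, linear programming duality gives multipliers $s(e)\ge0$ $(e\in E)$ such that
$$\gamma(x)=\sum_{e\in E}s(e)r_x(e)\quad(x\in P),\qquad -c^Ty=\sum_{e\in E}s(e)\,y[e]\quad(My=0).\tag{1}$$
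Finally, for $g>0$ the *range* of $e\in E$ at gap $g$ is
$$R_e(g)=\sup\{r_y(e)\mid y\in P,\ \gamma(y)\le g\}\in[0,+\infty].$$
The ranges are the coordinates of the max central path, and the next lemma is known from [1].

**Lemma 2.2** *If $0<g'\le g$, then $(g'/g)R_e(g)\le R_e(g')\le R_e(g)$.*

**Proof.** The second inequality is clear. If $y\in P$ has gap at most $g$, then $x^*+(g'/g)(y-x^*)\in P$ has gap at most $g'$. Its residual at $e$ is at least $(g'/g)r_y(e)$. ∎

Let $x\in P$ have gap $g>0$. We call $e\in E$ *critical* at $x$ if
$$0<r_x(e)\le R_e(g)\le 3m^2\,r_x(e)\tag{2}$$
and there is some $f\in E$ with $s(f)>0$ and
$$\frac{s(f)}{3m^3\kappa}\le\frac{g}{R_e(g)}\le 2m^2\kappa\,s(f).\tag{3}$$
The next lemma says that only critical bounds slow the algorithm down. The reason is that a bound with a large range can be relieved by mixing in a tiny multiple of a direction toward a point where its residual is large.

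**Lemma 2.3** *Let $x\in P$ be non-optimal, and let $k$ be the number of bounds that are critical at $x$. Then $k\ge1$ and $\rho(x)\ge\gamma(x)/(3k)$.*

**Proof.** Put $g=\gamma(x)$, and let $x^*-x=\sum_i h_i$ be a conformal realization. Call $h_i$ *heavy* if $-c^Th_i\ge g/(2m)$, and let $h$ be the sum of the heavy cycles. There are at most $m$ cycles, so $-c^Th\ge g/2$. By conformality $x+h\in P$, and so $h[e]\le r_x(e)$ for all $e$. Split the bounds that $h$ consumes into
$$K=\{e\mid h[e]>0,\ R_e(g)\le 3m^2h[e]\},\qquad L=\{e\mid h[e]>0,\ R_e(g)>3m^2h[e]\}.$$

We first show that every $e\in K$ is critical. Condition (2) follows from
$$0<h[e]\le r_x(e)\le R_e(g)\le3m^2h[e].$$
By conformality some heavy cycle satisfies $h[e]/m\le h_i[e]\le h[e]$. Hence
$$h_i[e]\le R_e(g)\le 3m^3h_i[e].\tag{4}$$
By (1) we have $\sum_f s(f)h_i[f]\ge g/(2m)$, and at most $m$ terms of this sum are positive. So some $f$ satisfies
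$$\frac{g}{2m^2}\le s(f)h_i[f]\le s(f)r_x(f)\le g.\tag{5}$$
As $h_i$ is a cycle, $h_i[f]/\kappa\le h_i[e]\le\kappa h_i[f]$. Combining this with (4) and (5) gives
$$\frac{g}{2m^2\kappa s(f)}\le R_e(g)\le\frac{3m^3\kappa g}{s(f)},$$
which is (3). Thus $|K|\le k$.

For each $e\in L$ choose $y_e\in P$ with $\gamma(y_e)\le g$ and $r_{y_e}(e)\ge3m^2h[e]$. Put
$$z=h+\frac1{3m^2}\sum_{e\in L}(y_e-x).$$
Then $Mz=0$. Since $c^T(y_e-x)\le0$ for all $e\in L$, we have $-c^Tz\ge g/2$. Since $|L|\le m$, every $e\in E$ satisfies
$$z[e]\le h[e]+\frac{r_x(e)}{3m}-\frac1{3m^2}\sum_{e'\in L}r_{y_{e'}}(e).$$
All terms of the last sum are nonnegative. If $e\in L$, then the term $e'=e$ offsets $h[e]$. If $e\notin K\cup L$, then $h[e]\le0$. Therefore
$$z[e]\le\frac{r_x(e)}{3m}\quad(e\notin K),\qquad z[e]\le\Big(1+\frac1{3m}\Big)r_x(e)\quad(e\in K).$$
At most $m$ bounds have $z[e]>0$, so $w_x(z)\le|K|+1/3$.

Lemma 2.1 (i) now gives $g/2\le\rho(x)(|K|+1/3)$. Since $\rho(x)\le g$, this forces $|K|\ge1$. Hence $\rho(x)\ge 3g/(8|K|)\ge g/(3k)$. ∎

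We next count how often a bound can be critical. The gap is the product of $R_e(g)$ and $g/R_e(g)$, and conditions (2) and (3) confine each factor to a limited set of magnitudes. Both factors are monotone, so the two numbers of magnitudes add rather than multiply. We state the count in a form that covers all versions of the algorithm.

**Lemma 2.4** *Let $0<\theta\le1$ and $x^0,\dots,x^T\in P$, where $x^0,\dots,x^{T-1}$ are non-optimal. Suppose that*

(a) *for each $t<T$ there is an index $\tau(t)\le t$ with $\gamma(x^t)-\gamma(x^{t+1})\ge\theta\rho(x^{\tau(t)})$, and*

(b) *all positive residuals of $x^0,\dots,x^{T-1}$ lie in a union of $N$ intervals of the form $[\alpha,\Gamma\alpha]$, with $\alpha>0$ and a common $\Gamma\ge1$.*

*Then $T=O\big(\theta^{-1}m\,(N\log(m\Gamma)+m\log(m\kappa))\big)$.*

**Proof.** Put $g_t=\gamma(x^t)$. By (a) these gaps are decreasing. For $t<T$, call $\lfloor\log g_t\rfloor$ the *level* of $x^t$. Let $k_\ell$ be the number of bounds that are critical at one or more iterates of level $\ell$.

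Fix $e\in E$. For those $t<T$ such that $e$ is critical at $x^t$, put
$$\xi_t=\lfloor\log R_e(g_t)\rfloor,\qquad \eta_t=\lfloor\log(g_t/R_e(g_t))\rfloor.$$
By (2) and (b), $\xi_t$ takes at most $\sigma_1=N(\log(3m^2\Gamma)+2)$ values. By (3) and $|E|\le2m$, $\eta_t$ takes at most $\sigma_2=2m(\log(6m^5\kappa^2)+2)$ values.

By Lemma 2.2, both $\xi_t$ and $\eta_t$ are nonincreasing in $t$. So whenever the pair $(\xi_t,\eta_t)$ changes, one of its entries takes a value that it has not taken before. Hence there are at most $\sigma_1+\sigma_2$ different pairs. The level of $x^t$ is $\xi_t+\eta_t$ or $\xi_t+\eta_t+1$, so $e$ is critical on at most $2(\sigma_1+\sigma_2)$ levels. Summing over $e$ gives
$$\sum_\ell k_\ell\le4m(\sigma_1+\sigma_2).\tag{6}$$

Now assign step $t$ to the level $\ell$ of $x^{\tau(t)}$. By (a) and Lemma 2.3, we have $k_\ell\ge1$ and the step lowers the gap by at least $\theta2^\ell/(3k_\ell)$. It starts from a gap $g_t\le g_{\tau(t)}<2^{\ell+1}$. So the steps assigned to $\ell$ together lower the gap by less than $2^{\ell+1}$, and there are at most $6k_\ell/\theta$ of them. By (6), $T\le24m(\sigma_1+\sigma_2)/\theta$. ∎

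It remains to verify (b) for extreme points, and for this we assume that $M$ is rational. Let $D\subseteq J$ be a basis of $M$. For $j\in D$, let $v_{D,j}$ be the row of $M_D^{-1}M$ that belongs to $j$, multiplied by a positive number so that its entries are coprime integers. Then $v_{D,j}$ vanishes on $D\setminus\{j\}$, its $j$-th entry is at least $1$, and it is orthogonal to every solution of $My=0$. Define $H$ as the largest absolute value of an entry of any $v_{D,j}$.

**Lemma 2.5** *We have $\kappa\le H$. If $M$ is integral and its subdeterminants have absolute value at most $\Delta$, then $H\le\Delta$.*

**Proof.** Let $d$ be a cycle, and let $i\ne j$ be in its support. Extend $\mathrm{supp}(d)\setminus\{i\}$ to a basis $D$, and put $v=v_{D,j}$. Then $v(i)d(i)+v(j)d(j)=0$, so $|d(j)/d(i)|\le H$. The second claim is Cramer's rule. ∎

The first part of the next proof is a version of Goemans' lemma [13].

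**Lemma 2.6** *If $M$ is rational, then the positive residuals of all extreme points of $P$ lie in a union of at most $2p$ intervals of the form $[\alpha,8mH^2\alpha]$.*

**Proof.** If $p=0$, then $0$ is the only extreme point and it has no positive residual. So let $p\ge1$, and let $\beta\in\mathbf R^p$ list the finite non-zero bounds. Let $V$ be the finite set of positive numbers of the form $a^T\beta$ with $a\in\mathbf Z^p$ and $\|a\|_\infty\le H$. Put $Z=4pH$.

Let $\lambda_1=\max V$, and as long as possible let $\lambda_{i+1}$ be the largest element of $V$ not exceeding $\lambda_i/Z$. The intervals $[\lambda_i/Z,\lambda_i]$ cover $V$. We claim that there are fewer than $2p$ of them.

Suppose not, and write $\lambda_i=a_i^T\beta$ for $i=1,\dots,2p$. There are $Z^{2p}$ ways to form a sum $\sum_i z_ia_i$ with $z_i\in\{0,\dots,Z-1\}$. Each entry of such a sum is an integer of absolute value at most $2p(Z-1)H=Z(Z-1)/2$. So there are at most $(Z(Z-1)+1)^p<Z^{2p}$ different sums, and two of them coincide. Subtracting gives $\sum_iz_i\lambda_i=0$ with integers $|z_i|\le Z-1$, not all zero. If $i_0$ is the first index with $z_{i_0}\neq0$, then
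$$\lambda_{i_0}\le(Z-1)\sum_{i_0<i\le 2p}\lambda_i<\lambda_{i_0},$$
a contradiction. This proves the claim.

Now let $x$ be an extreme point, and extend $F(x)$ to a basis $D$. For $i\notin D$, the value $x(i)$ equals a finite bound of $i$, so each residual of $i$ is $0$ or $u(i)-l(i)$. For $j\in D$ and $v=v_{D,j}$ we have
$$v(j)x(j)=-\sum_{i\notin D}v(i)x(i).\tag{7}$$
Hence $v(j)r_x(e)\in V$ for each bound $e$ of $j$ with positive residual. Thus every positive residual lies in $[\lambda/H,\lambda]$ for some $\lambda\in V$. It therefore lies in one of the intervals $[\lambda_i/(ZH),\lambda_i]$, and $ZH\le8mH^2$. ∎

**Theorem 2.7** *Let $M$ be rational, let $c$, $l$ and $u$ be arbitrary, and suppose that* (LP) *has an optimal extreme point. From any feasible solution, and for any choice of the rounding cycles,* VMinRat *finds an optimal extreme point in*
$$O\big(m^2\log(m\kappa)+mp\log(mH)\big)$$
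*iterations. In particular, the number of iterations is*

(i) *$O(m^2\log(m\Delta))$ if $M$ is integral with subdeterminants at most $\Delta$ in absolute value, and*

(ii) *$O(m^2(n^2\langle B\rangle+\log m))$ if every entry of $M$ has encoding length at most $\langle B\rangle$.*

**Proof.** Let $x^0,\dots,x^T$ be any initial segment of the sequence of extreme points seen in Step 1. By Lemma 2.1 (ii), condition (a) of Lemma 2.4 holds with $\theta=1$ and $\tau(t)=t$. By Lemma 2.6, condition (b) holds with $N=2p$ and $\Gamma=8mH^2$. This bounds $T$ as claimed, so the algorithm stops within that many iterations. Claim (i) follows from $p\le2m$ and Lemma 2.5.

For (ii), note that a positive rescaling of the variables preserves the cycles, their costs and weights, and the extreme points. So it maps runs of VMinRat to runs of VMinRat. Rescale so that each column of $M$ is multiplied by the product of its $n$ denominators. The new matrix is integral, with entries at most $2^{n\langle B\rangle}$ in absolute value. Now apply (i) with $\Delta=n!\,2^{n^2\langle B\rangle}$. ∎

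Thus VMinRat makes a strongly polynomial number of oracle calls whenever the encoding length of $M$ is polynomial in $m$. For rational data the points passed to the oracle also have polynomial encoding length, since they are extreme points.

### 2.1 A Relaxed Version of the Algorithm

The relaxed algorithm RMinRat of [9, 17] replaces minimum ratio computations by cheaper negative cycle computations. It works in phases, each with a threshold $\nu>0$ that is at least $\rho(x)/2$ at the start of the phase. During the phase it cancels arbitrary cycles with $c^Td+\nu w_x(d)<0$. When none is left, either $x$ is optimal or $\rho(x)\le\nu$, and the next phase uses $\nu/2$.

We make two changes. First, we round at the start and after every cancellation. Second, at the start and after any phase without a cancellation, we call the minimum ratio oracle once, and either stop or set $\nu=\rho(x)/2$. We call the result *relaxed* VMinRat.

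**Theorem 2.8** *Under the assumptions of Theorem 2.7, the total number of negative cycle and minimum ratio computations in relaxed* VMinRat *satisfies the bounds of that theorem.*

**Proof.** Let $x^{\tau(t)}$ be the first iterate of the phase that contains step $t$. By Lemma 2.1 (ii), step $t$ lowers the gap by more than $\nu\ge\rho(x^{\tau(t)})/2$. So the proof of Theorem 2.7 bounds the number of steps, with $\theta=1/2$.

An empty phase is followed either by termination or by a phase with $\nu<\rho(x)$, which is not empty. Hence the number of computations is at most a constant times the number of steps plus one. ∎

Lemma 2.4 also covers any other rule whose steps gain at least $\theta\rho(x)$, at the price of a factor $1/\theta$. Examples are approximate minimum ratio cycles and cycles of greatest improvement, in each case followed by rounding.

### 2.2 Specialization to Linear Programming on Unimodular Spaces

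Now let $M$ be totally unimodular. Lemma 2.5 gives $\kappa=H=1$, and we scale every cycle to be a $\{0,\pm1\}$ vector. Let $U\ge1$ be an upper bound on the absolute values of the finite entries of $l$ and $u$.

For the unmodified algorithm, integrality can take the place of rounding. Since some bounds may be infinite, we first check that the iterates cannot grow too much. Replacing $c$ by a small vector with the same signs on cycles is an idea of Frank and Tardos [6]; we use it only in the analysis.

**Lemma 2.9** *If $|x^0(j)|\le mU$ for all $j$, then every residual of every iterate of* MinRat *started at $x^0$ is at most $4m^2\,m!\,U$.*

**Proof.** Consider the following system in an unknown vector $c'$: for each cycle $d\in\{0,\pm1\}^J$, require $d^Tc'\le-1$ if $c^Td<0$, and $d^Tc'\ge0$ otherwise. A large multiple of $c$ is a solution. All coefficients and right-hand sides lie in $\{0,\pm1\}$. So Cramer's rule, applied to a minimal face of the solution set, gives a solution with $\|c'\|_\infty\le m!$.

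No augmenting cycle at $x^*$ is negative for $c'$, so $x^*$ also minimizes $c'^Tx$ over $P$. By (7), $|x^*(j)|\le mU$ for all $j$. Canceling a negative cycle of capacity $\alpha$ changes each coordinate by at most $\alpha$, and lowers $c'^Tx$ by at least $\alpha$. Hence the capacities of all canceled cycles sum to at most
$$c'^T(x^0-x^*)\le2m^2\,m!\,U.$$
The initial residuals are at most $(m+1)U$, and the claim follows. ∎

**Theorem 2.10** *Let $M$ be totally unimodular, let $c$ be any real vector, and suppose that* (LP) *has an optimal extreme point.*

(i) *For any real bounds and any feasible start,* VMinRat *stops after $O(m^2\log m)$ iterations.*

(ii) *If the finite bounds are integral, and the initial feasible solution $x^0$ is integral with $|x^0(j)|\le mU$ for all $j$, then* MinRat *stops after $O(m\log U+m^2\log m)$ iterations.*

**Proof.** Claim (i) is Theorem 2.7 (i) with $\Delta=1$. In (ii) all iterates are integral, because the cycles are $\{0,\pm1\}$ vectors. By Lemma 2.9, their positive residuals lie in $[1,\Gamma]$ with $\Gamma=4m^2\,m!\,U$. Apply Lemma 2.4 with $N=\theta=\kappa=1$, and note that $\log(m\Gamma)=O(\log U+m\log m)$. ∎

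Part (ii) concerns the same algorithm as [9, Theorem 2.8], and drops the assumption that $c$ is integral. By the examples in [9], no bound that depends on $m$ alone can hold for MinRat on all real instances.

## 3 Specialization to the Minimum Cost Flow Problem

Let $G$ be a directed graph with $m$ arcs. The *minimum cost flow problem* is (LP) for the node-arc incidence matrix of $G$, which is totally unimodular. The cycles of this matrix are the cycles of $G$, with each arc traversed forward or backward. Rounding cancels cycles until the arcs strictly between their bounds form a forest.

A feasible flow can be found by one maximum flow computation, and a minimum ratio cycle can be found in strongly polynomial time by parametric search [10]. So Theorem 2.10 gives:

**Theorem 3.1** *For minimum cost flow problems with an optimal extreme point,* VMinRat *takes $O(m^2\log m)$ iterations and is strongly polynomial. Under the assumptions of Theorem 2.10* (ii), *Wallacher's algorithm* MinRat *takes $O(m\log U+m^2\log m)$ iterations for all real costs.*

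We now construct instances that need quadratically many iterations. Let $k\ge2$ and $q\ge1$, and put
$$c_i=k+2-i\quad(1\le i\le k),\qquad S=\sum_{i=1}^kc_i,\qquad \delta_t=(10S)^{q-t}\quad(1\le t\le q).$$
Note that $S>c_1>\dots>c_k=2$. The network $G(k,q)$ has nodes $0,1,\dots,k$ and $1',\dots,k'$, and we write $0'=0$. All lower bounds are $0$. The arcs are listed in Table 1.

**Table 1: The arcs of $G(k,q)$**

| type | arcs | cost | upper bound |
|---|---|---|---|
| rails, $1\le i\le k$ | $a_i=(i,i-1)$ and $b_i=((i-1)',i')$ | $c_i$ | $+\infty$ |
| rungs, $1\le i\le k$ | $(i,i')$ and $(i',i)$ | $0$ | $+\infty$ |
| outer, $1\le t\le q$ | $X_t=(0,k)$ | $-6S$ | $\delta_t$ |
| outer, $1\le t\le q$ | $Y_t=(k',0)$ | $-3S$ | $\delta_t$ |
| outer, $1\le t\le q$ | $Z_t=(k,k')$ | $-1$ | $\delta_t$ |

There are $m=4k+3q$ arcs. The rails and rungs form a ladder whose two sides meet at node $0$. The outer arcs can be drawn along its three sides, so the network is planar. All arcs of negative cost have finite capacity, so an optimal extreme point exists.

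**Theorem 3.2** *Started from the zero flow on $G(k,q)$, both* MinRat *and* VMinRat *cancel exactly $q(k+3)$ minimum ratio cycles. For $q=k$ this is more than $m^2/49$, and the data are integral with $\log U=O(m\log m)$.*

**Proof.** We show that the run consists of $q$ stages of $k+3$ iterations each. At the start of stage $t$, the outer arcs of index less than $t$ are saturated, while the other outer arcs and all rails are empty. For VMinRat the rungs are empty too. Put $\delta=\delta_t$, and call $-c^Td/w_x(d)$ the *value* of a cycle $d$. We claim that stage $t$ cancels the cycles in Table 2, each with capacity $\delta$.

**Table 2: The cycles canceled in stage $t$**

| iteration | forward arcs | backward arcs | value |
|---|---|---|---|
| $1$ | $X_t,\ a_k,\dots,a_1$ | none | $5S\delta$ |
| $2$ | $Y_t,\ b_1,\dots,b_k$ | none | $2S\delta$ |
| $2+i$ $(1\le i\le k)$ | $(i,i')$, and $((i-1)',i-1)$ if $i\ge2$ | $a_i,\ b_i$ | $c_i\delta$ |
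| $k+3$ | $Z_t,\ (k',k)$ | none | $\delta$ |

Let $\bar G$ arise by deleting the rungs and identifying each node $i$ with $i'$. An augmenting cycle of $G(k,q)$ projects to an arc-disjoint union of augmenting cycles of $\bar G$ with the same total cost. Its weight is their total weight plus that of its backward rungs. Cycles of weight zero in $\bar G$ consist of forward rails, and so have positive cost.

The cycles in Table 2 use rungs only forward, and flow conservation determines such a cycle from its projection. So it suffices to show, in each iteration, that the projection of the listed cycle is the unique cycle of largest value in $\bar G$.

A cycle of $\bar G$ is a loop $Z_{t'}$, or consists of two arcs with the same end nodes, or consists of one outer arc and a rail path between $0$ and $k$. Such a path has cost in $[-S,S]$. Throughout the stage the loop $Z_t$ is available, with value $\delta$. This rules out two kinds of cycles.

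- A cycle with a backward outer arc is not negative. Indeed, a backward loop has cost $1$. Any other backward outer arc costs at least $3S$, and its cycle is completed by a rail path, another backward outer arc, or a forward outer arc of the same type.
- A cycle with a forward outer arc of index greater than $t$ has weight at least $10S/\delta$ and cost at least $-9S$. So its value is less than $\delta$.

It remains to compare cycles made of rails and the forward arcs $X_t$, $Y_t$ and $Z_t$.

In iteration 1 the rails are empty. The negative candidates are $X_t$ with all $a_i$, the pair $\{X_t,Y_t\}$, $Y_t$ with all $b_i$, and $Z_t$. Their values are $5S\delta$, $4.5S\delta$, $2S\delta$ and $\delta$. The first is canceled. This saturates $X_t$ and puts flow $\delta$ on every $a_i$.

In iteration 2, each negative candidate other than $Z_t$ consists of $Y_t$ and a path from $0$ to $k$. The path uses $a_i$ backward for $i$ in some set $I$, and $b_i$ forward for $i\notin I$. The value of this cycle is
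$$\frac{2S+2\sum_{i\in I}c_i}{1+|I|}\,\delta.$$
Since every $c_i<S$, the unique maximum is at $I=\emptyset$. Canceling it saturates $Y_t$ and puts flow $\delta$ on every $b_i$.

In iteration $2+i$, the rails $a_j$ and $b_j$ carry flow $\delta$ for $j\ge i$ and are empty for $j<i$. The negative candidates are $Z_t$ and the backward pairs $\{a_j,b_j\}$ with $j\ge i$. Such a pair has cost $-2c_j$ and weight $2/\delta$, so its value is $c_j\delta\ge2\delta$. The pair with $j=i$ is canceled, which empties $a_i$ and $b_i$.

In iteration $k+3$ only $Z_t$ is left, and it becomes saturated. This completes the stage for MinRat.

Finally we check that rounding changes only the rungs, whose flows played no role above. After iterations 1 and 2, the arcs strictly between their bounds form a path. After iteration $2+i$ they form a path consisting of $(i,i')$ and the rails of index greater than $i$, together with the two rungs at $i-1$ if $i\ge2$. After iteration $k+3$ they are the two rungs at $k$. So the only cycle that rounding ever finds is a pair of opposite rungs, each with flow $\delta$, and it empties both. Hence VMinRat follows Table 2 as well.

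After stage $q$ all arcs of negative cost are saturated and all arcs of positive cost are empty, so the flow is optimal. For $q=k$ we have $m=7k$ and $U=(10S)^{k-1}$, with $S=k(k+3)/2$. ∎

On $G(k,k)$ both bounds of Theorem 3.1 are $O(m^2\log m)$. So both are attained there up to a factor $\log m$.

## 4 Specialization to the Minimum Cost Tension Problem

A *tension* in a directed graph assigns to each arc $(i,j)$ the difference $\pi_j-\pi_i$ of some node potentials $\pi$. The *minimum cost tension problem* asks for a tension of least cost between the bounds $l$ and $u$. The tensions form the kernel of a totally unimodular matrix, whose cycles correspond to the minimal cuts of the graph [14]. A feasible tension can be found by a shortest path computation, and a minimum ratio cut can be found in strongly polynomial time [13]. So Theorem 2.10 gives:

**Theorem 4.1** *For minimum cost tension problems with an optimal extreme point,* VMinRat *takes $O(m^2\log m)$ iterations and is strongly polynomial. Under the assumptions of Theorem 2.10* (ii), MinRat *takes $O(m\log U+m^2\log m)$ iterations for all real costs.*

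For a lower bound, take the planar dual of $G(k,k)$, and give each dual arc the cost and bounds of its primal arc. The tensions of the dual network are exactly the circulations of $G(k,k)$. Both algorithms depend on $M$ only through its kernel, so their runs are those of Theorem 3.2. This proves:

**Theorem 4.2** *For every $k\ge2$ there is a planar minimum cost tension instance with $m=7k$ arcs, integral data and $\log U=O(m\log m)$ on which both* MinRat *and* VMinRat, *started from the zero tension, take more than $m^2/49$ iterations.*
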